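# Exact Hierarchical Agglomerative Clustering in Linear Space and Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Agglomerative Clustering (HAC) of $n$ points takes $O(n^2)$ time if a quadratic table of cluster dissimilarities fits in memory. With linear memory, the best known worst-case bound for complete and average linkage on general dissimilarities is $O(n^3)$. We propose Logged Agglomerative Clustering (LAC), a deterministic algorithm that merges reciprocal nearest neighbors and replaces most of the table by a short log of earlier answers. LAC computes the exact hierarchy in $O(n)$ space. It takes $O(n^{5/2})$ time for complete linkage on arbitrary dissimilarities, and $O(n^{5/2}\log^2(nU))$ time for average and Ward's linkage on integer dissimilarities at most $U$. More generally, space $S$ gives time $n^3/\sqrt S$ up to logarithmic factors, whereas caching rows of the table gives $n^4/S$. We also prove that this trade-off is optimal, up to logarithmic factors, for the online nearest-cluster problem that LAC solves.

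## 1 Introduction

Many data sets consist of objects that are cheap to store but whose pairwise dissimilarities are not. A million vectors or protein sequences fit on one machine, and any single dissimilarity can be recomputed on demand. The full matrix has $10^{12}$ entries.

Hierarchical Agglomerative Clustering (HAC) is a standard way to organize such data. It repeatedly joins the two closest clusters, where closeness is defined by a linkage function. Sumengen et al. (2021) scaled exact HAC to very large inputs with Reciprocal Agglomerative Clustering (RAC). Their key idea is that reciprocal nearest neighbors can be merged in any order, and hence simultaneously, without changing the hierarchy. RAC saves time but keeps every dissimilarity in memory. Its run on the complete graph of a million points used 200 machines.

Saving memory has been difficult. Single linkage needs only $O(n^2)$ time and $O(n)$ space (Sibson, 1973). Defays (1977) proposed CLINK as the analogue for complete linkage, but its output depends on the input order and can differ from that of HAC (Schubert and Zimek, 2019). The exact linear-space algorithms of Althaus et al. (2014) and Yu et al. (2021) have worst-case bound $O(n^3)$. This is also the cost of rereading the whole input before every merge. To our knowledge, it has remained open whether complete or average linkage can be computed in linear space and $O(n^{3-\varepsilon})$ time.

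We show that both can, by using the freedom in the merge order to save memory. Section 2 fixes the model and reviews earlier work. Section 3 describes our algorithm, Logged Agglomerative Clustering (LAC). In Section 4 we prove that it is exact (Theorem 1) and that, with space $S$, it runs in time $n^3/\sqrt S$ up to logarithmic factors (Theorems 7 and 8). We also give a negative result (Theorem 5): no data structure for the underlying online problem has a polynomially better trade-off. That bound does not apply to HAC itself, for which near-quadratic time in linear space remains open. Section 5 supplies the bookkeeping details.

## 2 Hierarchical Agglomerative Clustering

The input is a set of $n$ points with a symmetric dissimilarity $d$, where $d(x,x)=0$. No triangle inequality is assumed. The input is read-only, and a *probe* returns one value $d(x,y)$ in unit time. Space means words of working memory.

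Except in Theorem 8, dissimilarities are integers in $\{0,\dots,U\}$. We put $b=\lceil\log_2(n^2U+1)\rceil$ and use words of $\Theta(b)$ bits with unit-cost arithmetic.

Given a symmetric linkage $W$, HAC starts from singletons and merges a pair of clusters minimizing $W$ until one cluster remains. A *HAC hierarchy* is the set of merges of such a run. It is unique when there are no ties.

Let $\oplus$ be either $+$ or $\max$, and define
$$D(A,B)=\bigoplus_{x\in A,\ y\in B}d(x,y),\qquad \sigma(A)=\big(|A|,\,D(A,A)\big),$$
with $D(\emptyset,B)=0$. All values of $D$ are less than $2^b$. We call $\sigma(A)$ the *summary* of $A$.

**Definition 1.** $W$ is an *aggregate linkage* if $W(A,B)=\Phi(D(A,B),\sigma(A),\sigma(B))$, where $\Phi$ is nondecreasing in its first argument, and its values occupy $O(1)$ words and can be computed and compared in $O(1)$ time.

**Table 1: Aggregate linkages**

| | $\oplus$ | $W(A,B)$, with $\alpha=\lvert A\rvert$ and $\beta=\lvert B\rvert$ |
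|---|---|---|
| Complete | $\max$ | $D(A,B)$ |
| Average | $+$ | $D(A,B)/(\alpha\beta)$ |
| Ward | $+$ | $\frac{1}{\alpha+\beta}\left(D(A,B)-\frac{\beta}{2\alpha}D(A,A)-\frac{\alpha}{2\beta}D(B,B)\right)$ |

Clusters $A,B$ are *reciprocal nearest neighbors* if $W(A,B)\le\min(W(A,C),W(B,C))$ for every other cluster $C$. The linkage is *reducible* if, for all disjoint $A,B,C$, that inequality implies
$$W(A\cup B,C)\ge\min(W(A,C),W(B,C)).$$
Complete and average linkage are reducible because $W(A\cup B,C)$ is the maximum or a weighted mean of $W(A,C)$ and $W(B,C)$. For Ward's linkage, reducibility follows from the Lance–Williams identity, which holds for every $d$:
$$W(A\cup B,C)=\frac{(|A|+|C|)W(A,C)+(|B|+|C|)W(B,C)-|C|\,W(A,B)}{|A|+|B|+|C|}.$$

Fast linear-space algorithms are known when the input has extra structure. Eppstein (2000) obtains $O(n^2\log^2 n)$ time when each cluster is represented by one object, such as a centroid. Krznaric and Levcopoulos (1998) treat complete linkage in low dimension. For general inputs, Loewenstein et al. (2008) keep the cluster dissimilarities on disk. Yu et al. (2021) recompute them, using caching and geometric pruning that help in practice but leave the worst-case bound cubic.

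The closest trade-off is that of Gowda et al. (2026) for Chamfer-linkage. They store rows only for clusters of size at least $t$, obtaining $O(n^2t)$ time and $O(n^2/t)$ space. The same device gives time $O(n^4/S)$ for the linkages of Table 1, which is again cubic at $S=n$.

## 3 Logged Agglomerative Clustering

Since reciprocal pairs can be merged in any order, we never need to know the nearest neighbors of all clusters at once. LAC reaches the input only through the following problem.

**Definition 2.** The *nearest-cluster problem* is to maintain a partition under an online sequence of operations:

- Insert$(x)$ adds a new singleton.
- Merge$(A,B)$ replaces two clusters by their union.
- Nearest$(A)$ returns a cluster $B\ne A$ minimizing $W(A,B)$, together with that value.

There are at most $n$ insertions and $3n$ queries. Only pairs of points already inserted may be probed.

The outer loop is the classical nearest-neighbor chain (Benzécri, 1982; Murtagh, 1983).

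> **Algorithm 1: LAC**
>
> Insert all points. Keep a stack $C_1,\dots,C_k$ of clusters with values $t_1,\dots,t_{k-1}$. While two or more clusters remain:
>
> 1. If the stack is empty, push any cluster.
> 2. Let $(B,t)=\text{Nearest}(C_k)$.
> 3. If $k\ge2$ and $t=t_{k-1}$, pop $C_{k-1}$ and $C_k$ and merge them. Otherwise set $t_k=t$ and push $B$.

Our contribution is the way queries are answered. Fewer than $2n$ clusters are ever created, and each receives an id in order of creation. Given a space bound $n\le S\le n^2$, put
$$L=\lfloor n/\sqrt S\rfloor,\qquad\text{so that }1\le L\le\sqrt n\ \text{ and }\ n^2/L^2\le4S.$$
A cluster is *small* if it has at most $L$ points, *large* if it has more than $L^2$, and *medium* otherwise.

We store $D(A,B)$ for all pairs of non-small clusters, and $D(A,\{y\})$ for every large $A$ and every point $y$. A query by a small cluster simply reads the rows of its points. The remaining task is to find the nearest *small* cluster of a *medium* cluster.

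**Epochs.** A medium cluster $A$ consists of a *core* $K$ and a list $A\setminus K$ called the *tail*. It also owns a *log* of its queries and a *table* of exceptions. When $A$ absorbs a small cluster and stays medium, the union inherits this state, and the new points are appended to the tail.

Starting an *epoch* means making the whole cluster its core and emptying the tail, log and table. We do so in three cases:

- a medium cluster is formed from two small or two medium clusters;
- the tail has more than $L$ points;
- the log has $L$ entries at the end of a query.

Each epoch is divided into *phases* by step 5 of the procedure below.

**Certificates.** Fix an epoch, and let $A_i$ be the cluster at its $i$-th query. For a small cluster $Y$, write
$$g(Y)=D(K,Y),\qquad h_i(Y)=D(A_i\setminus K,Y).$$
The values $h_i(Y)$ are cheap to compute because the tail is short. Computing $g(Y)$, which we call *evaluating* $Y$, costs $|K||Y|$ probes. Define the *key*
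$$\kappa_i(Y,x)=\Big(\Phi\big(x\oplus h_i(Y),\sigma(A_i),\sigma(Y)\big),\ \mathrm{id}(Y)\Big).$$
Keys are ordered lexicographically and are nondecreasing in $x$. The *true key* of $Y$ is $\kappa_i(Y,g(Y))=(W(A_i,Y),\mathrm{id}(Y))$.

Let $r_i$ be the least true key of a small cluster at query $i$, and call that cluster the *winner*. The log entry for the query holds $r_i$, $\sigma(A_i)$, the tail length and the last id issued. If no small cluster exists, nothing is logged.

In their correctness proof, Sumengen et al. use the distance from a cluster to its nearest neighbor as a lower bound on its distance to every other cluster. We use the same inequality as a form of storage. If $Y$ existed at query $i$, its true key was at least $r_i$, so
$$c_i(Y):=\min\{x\in\mathbb Z_{\ge0}:\kappa_i(Y,x)\ge r_i\}\ \le\ g(Y).\tag{1}$$
If $Y$ was created later, put $c_i(Y)=0$. One log entry thus yields a lower bound on the hidden value $g(Y)$ for every small cluster. These bounds are recomputed when needed and never stored. Remembering old queries to prune new ones is also the idea behind the Boolean matrix-vector structures of Larsen and Williams (2017) and Chakraborty et al. (2018).

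**Guesses.** A certificate may improve only slightly with each query, so we extrapolate. Let $c(Y)$ be the maximum of $c_i(Y)$ over the log. Let $c^0(Y)$ be the maximum over the entries made before the current phase. Empty maxima are $0$. The *level* $e(Y)$ is the least integer $e\ge0$ with $2^e>c(Y)-c^0(Y)$, and the *guess* is
$$p(Y)=c^0(Y)+2^{e(Y)}-1.$$
The table records $g(Y)$ for clusters whose guess is too high. Its capacity is $m=|K|\,n/L^2$.

> **Find Nearest Small Cluster** (query $i$ of the epoch)
>
> 1. **Replay.** For each small $Y$, compute $e(Y)$ and $p(Y)$ from the log. Let $x(Y)=g(Y)$ if $Y$ is in the table, and $x(Y)=p(Y)$ otherwise. Call $\kappa_i(Y,x(Y))$ the *tentative key* of $Y$.
> 2. **Search.** Visit the small clusters in increasing order of tentative key. Compute the true key of each, evaluating it unless it is in the table. Stop before the first cluster whose tentative key exceeds the best true key found.
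> 3. **Log.** The best true key is the answer. Append its log entry.
> 4. **Check.** Replay again. Evaluate each small $Y$ outside the table whose level has risen. If $g(Y)$ is less than the new guess, add $(\mathrm{id}(Y),g(Y))$ to the table.
> 5. **Flush.** If the table has more than $m$ entries, empty it and start a new phase.

Step 2 is the usual lazy best-first search (Minoux, 1978).

## 4 Theoretical Results

We first prove that LAC is exact. We then state a limit on what any nearest-cluster structure can achieve, and bound the number of evaluations LAC makes. The running times follow from that bound.

### 4.1 Proof of Correctness

**Theorem 1.** *For every reducible aggregate linkage, LAC makes at most $3n$ queries and returns a HAC hierarchy.*

*Proof.* We use three lemmas. The first is the order-independence principle behind RAC. It and the second are known (Murtagh, 1983; Müllner, 2011; Sumengen et al., 2021), and we include proofs that allow ties.

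**Lemma 2.** *Any sequence of merges of reciprocal nearest neighbors that ends in one cluster is a HAC hierarchy.*

*Proof.* Let $A,B$ be reciprocal in a partition $\mathcal C$, and let $\mathcal C'$ result from merging them. By induction on the length of the sequence, it suffices to show that $\{A,B\}$ can be inserted into any HAC run $\pi$ from $\mathcal C'$ to give a HAC run from $\mathcal C$. We prove this by induction on $|\mathcal C|$.

If $A,B$ is a closest pair of $\mathcal C$, insert it first. Otherwise the minimum in $\mathcal C$ is less than $w=W(A,B)$. Pairs containing $A$ or $B$ have value at least $w$. By reducibility, so do the pairs of $\mathcal C'$ containing $A\cup B$. Hence $\mathcal C$ and $\mathcal C'$ have the same closest pairs, and the first merge of $\pi$ is also a valid first merge in $\mathcal C$. By reducibility, $A$ and $B$ are still reciprocal after it. Apply the induction hypothesis to the rest of $\pi$. ∎

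**Lemma 3.** *If queries are answered correctly, Algorithm 1 merges only reciprocal nearest neighbors and makes at most $3n$ queries.*

*Proof.* We maintain that $t_1>\dots>t_{k-1}$, and that $t_j=W(C_j,C_{j+1})\le W(C_j,C)$ for all $j<k$ and all clusters $C\ne C_j$.

If $k\ge2$, the query returns $t\le t_{k-1}$. In case of equality, $C_{k-1}$ and $C_k$ are reciprocal, and reducibility shows that merging them preserves the invariant. In every other case $t<t_j$ for all $j<k$. Then $B$ is not on the stack, and pushing it preserves the invariant.

A cluster leaves the stack only by merging, so there are fewer than $2n$ pushes. Each query is followed by a push or by one of the $n-1$ merges. ∎

**Lemma 4.** *Between operations, for each medium cluster, every small $Y$ is in its table or satisfies $p(Y)\le g(Y)$. Step 2 visits exactly the clusters whose tentative key is at most $r_i$, and it finds the winner.*

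*Proof.* Assume the first statement before a query. Then no tentative key exceeds the corresponding true key. The best true key found is always at least $r_i$, so every cluster with tentative key at most $r_i$ is visited. These include the winner. Once they have been visited, the best true key is $r_i$ and the search stops.

Logging the answer changes $p(Y)$ only if the level of $Y$ rises, and step 4 restores the first statement for those clusters. At the start of a phase or epoch all levels are $0$, so $p(Y)=c(Y)\le g(Y)$ by (1). A newly created small cluster has $p(Y)=0$. Insertions and merges do not otherwise change $g$ or $p$ for a surviving small cluster. ∎

The remaining cases of a query use exact values of $D$. By Lemma 4 all queries are therefore answered correctly, and Lemmas 2 and 3 give the theorem. ∎

### 4.2 Probe guarantees

We begin with the negative result. It holds even if computation is free and memory is unlimited during an operation.

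**Theorem 5.** *There is a constant $\gamma>0$ such that the following holds for large $n$ and $1\le M\le\gamma^2n^2/\log n$. Consider a randomized structure for the nearest-cluster problem under complete or average linkage. Suppose it keeps $M$ bits between operations and, on every sequence, answers all queries correctly with probability at least $0.9$. Then on some sequence with dissimilarities in $\{0,\dots,n\}$ its expected number of probes is*
$$\Omega\!\left(\frac{n^3}{\sqrt M\,\log^{3/2}n}\right).$$

*[Proved in the supplementary material.]*

LAC nearly meets this bound because both ways in which a guess can fail make progress. A guess that is too low to exclude a cluster raises its level. A guess that is too high shows that the certificate has covered more than half its distance to the true value.

**Theorem 6.** *In an epoch with core $K$:*

*(i) each small cluster is evaluated at most $2b$ times per phase, not counting its evaluations in step 2 as the winner;*

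*(ii) there are at most $3bL^2/|K|$ phases.*

*Proof.* (i) Suppose step 2 of query $i$ evaluates a cluster $Y$ other than the winner. Then $Y$ is not in the table, and Lemma 4 gives $\kappa_i(Y,p(Y))\le r_i$. The inequality is strict because the ids differ. By monotonicity of keys,
$$c_i(Y)\ge p(Y)+1=c^0(Y)+2^{e(Y)},$$
so the level of $Y$ rises when the answer is logged. Evaluations in step 4 also occur only when the level rises. Thus each rise accounts for at most two evaluations.

Within a phase, $c^0(Y)$ is fixed and the level never falls. It is at most $b$, since $c(Y)\le g(Y)<2^b$.

(ii) Suppose $Y$ enters the table, and omit the argument $Y$. At that moment $e\ge1$, so $2^{e-1}\le c-c^0$. Also $g<c^0+2^e$. Together with $c\le g$, this gives $1\le g-c^0<2(c-c^0)$, and hence
$$g-c<\tfrac12\,(g-c^0).$$
In every later phase of the epoch, $c^0$ is at least the present value of $c$. So over the phases in which $Y$ enters the table, the gaps $g-c^0$ are positive integers below $2^b$, each less than half the previous one. There are at most $b$ such phases.

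There are fewer than $2n$ clusters, so at most $2nb$ table entries are made in the epoch. Each flush removes more than $m$ of them. As $|K|\le L^2$, the number of phases is at most
$$1+\frac{2nb}{m}=1+\frac{2bL^2}{|K|}\le\frac{3bL^2}{|K|}.\qquad∎$$

### 4.3 Runtime analysis

**Theorem 7.** *Let $n\le S\le n^2$. For every aggregate linkage, the nearest-cluster problem can be solved deterministically in $O(S)$ space and $O(b^2n^3/\sqrt S)$ total time. If the linkage is also reducible, LAC computes a HAC hierarchy within the same bounds. In particular, average and Ward's linkage take $O(n)$ space and $O(n^{5/2}\log^2(nU))$ time.*

*Proof.* We establish the bounds of Table 2. The first two rows and the space bound are verified in Section 5.

**Table 2: Total time by source**

| Source | Time |
|---|---|
| Insertions, merges and direct queries | $O(n^2L)$ |
| Replay, sorting and table access | $O(bn^2L)$ |
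| Evaluating winners | $O(n^2L)$ |
| Evaluating clusters present at the start of a phase | $O(b^2n^2L)$ |
| Evaluating clusters created during a phase | $O(bn^2L)$ |

We first count epochs. A point passes from a small to a non-small cluster only once. So at most $n/L$ non-small clusters are formed from two small ones, and tails overflow at most $n/L$ times. A merge of two non-small clusters reduces the number of non-small clusters, so there are at most $n/L$ such merges. Logs fill at most $3n/L$ times. In total there are at most $6n/L$ epochs.

Evaluating a winner costs $|K||Y|\le L^3\le nL$ probes, and there are at most $3n$ winners.

The small clusters present at the start of a phase are disjoint. By Theorem 6(i), their other evaluations in that phase cost at most $2b|K|n$ probes. By Theorem 6(ii), this is at most $6b^2nL^2$ per epoch, and hence at most $36b^2n^2L$ overall.

Finally, consider the moment at which a small cluster $Y$ is created. The phases then in progress belong to different medium clusters, so their cores are disjoint. The evaluations of $Y$ in these phases, other than as a winner, cost at most $2b|Y|\sum|K|\le2bLn$. Summing over all $Y$ gives $4bn^2L$.

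The total is $O(b^2n^2L)=O(b^2n^3/\sqrt S)$. Lemma 4 and Theorem 6 do not use reducibility and allow any order of operations, which proves the first claim. The second follows from Theorem 1. ∎

For $U=n$, the structure keeps $O(S\log n)$ bits. Theorems 5 and 7 then differ by a factor $O(\log^4n)$ throughout the range $n\le S\le n^2/\log^3n$.

Complete linkage depends only on the order of the dissimilarities, and a different guess removes the dependence on precision.

**Theorem 8.** *Let $n\le S\le n^2$. For arbitrary real dissimilarities, accessed only by comparisons, a complete-linkage hierarchy can be computed deterministically in $O(n^3/\sqrt S+n^2\log n)$ time with $O(S)$ words of $O(\log n)$ bits. In particular, $O(n)$ space and $O(n^{5/2})$ time suffice.*

*[Proved in the supplementary material.]*

## 5 Implementation

Each cluster stores its **id**, **summary** and **point list**, and each point stores its cluster. The **pair matrix** holds $D$ for all pairs of non-small clusters, indexed by at most $n/L$ reusable slots. Each large cluster has a **row** of values $D(A,\{y\})$. Each medium cluster has its **core**, **tail**, **log** and **table**, and the log position at which its current phase began.

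**Insertions.** Insert$(y)$ probes $y$ against the points of all large clusters to extend their rows. This takes $O(n)$ time.

**Merges.** For each small one of $A$ and $B$, Merge$(A,B)$ reads the rows of its points in $O(nL)$ time. Together with the pair matrix, this gives $D(A,B)$, and also $D(A,C)$ and $D(B,C)$ for every other non-small $C$. These values determine the summary of $A\cup B$ and its entries in the pair matrix.

If $A\cup B$ is large, its row is the entrywise $\oplus$ of the rows of $A$ and $B$. The row of a constituent that was not large is computed from scratch. This happens once per point and costs $O(n^2)$ in total.

**Direct queries.** A small cluster answers a query in $O(nL)$ time. A large cluster aggregates its row by cluster in $O(n)$ time. A medium cluster finds its nearest non-small cluster from the pair matrix and compares it with the winner.

**Replay.** We process the small clusters one at a time. One pass over the tail computes every $h_i(Y)$ in $O(L|Y|)$ time. A current cluster $Y$ existed at query $i$ exactly when its id is at most the last id recorded in that entry. Each $c_i(Y)$ is found by binary search in $O(b)$ time. A replay therefore takes $O(bnL)$ time, and we retain only $O(1)$ scratch words per cluster.

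Sorting the tentative keys takes $O(n\log n)=O(bn)$ time. Since $m\le n$, the table can be copied into a scratch array indexed by id in $O(n)$ time.

**Space.** The pair matrix and the rows of large clusters each take $O(n^2/L^2)$ words. A log takes $O(L)$ words and belongs to a cluster with more than $L$ points, so all logs take $O(n)$ words. Cores are disjoint, so between operations the tables have at most $\sum|K|n/L^2\le n^2/L^2$ entries. One operation needs $O(n)$ further words. The total is $O(S)$.

## 6 Conclusion

The freedom to merge reciprocal nearest neighbors in any order reduces HAC to a linear number of queries, and the answers to those queries can stand in for most of the dissimilarity table. This lowers the exponent for exact linear-space HAC from $3$ to $5/2$ for complete, average and Ward's linkage.

The exponent $5/2$ is optimal for the online nearest-cluster problem. We have not shown that it is optimal for HAC. A faster algorithm would have to use the fact that all points are available from the start, or that only reciprocal pairs are merged. We also leave open whether the dependence on $\log U$ can be removed for average linkage, and we have not evaluated LAC experimentally.

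## References

- E. Althaus, A. Hildebrandt and A. K. Hildebrandt. A greedy algorithm for hierarchical complete linkage clustering. *AlCoB*, 2014.
- J.-P. Benzécri. Construction d'une classification ascendante hiérarchique par la recherche en chaîne des voisins réciproques. *Les Cahiers de l'Analyse des Données* 7, 1982.
- A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Computing* 11, 1982.
- D. Chakraborty, L. Kamma and K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. *STOC*, 2018.
- D. Defays. An efficient algorithm for a complete link method. *The Computer Journal* 20, 1977.
- D. Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. *ACM J. Experimental Algorithmics* 5, 2000.
- K. N. Gowda, W. Fletcher, M. Bateni, L. Dhulipala, D. E. Hershkowitz, R. Jayaram and J. Łącki. Chamfer-linkage for hierarchical agglomerative clustering. arXiv:2602.10444, 2026.
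- B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Mathematics* 5, 1992.
- D. Krznaric and C. Levcopoulos. Fast algorithms for complete linkage clustering. *Discrete & Computational Geometry* 19, 1998.
- K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. *SODA*, 2017.
- Y. Loewenstein, E. Portugaly, M. Fromer and M. Linial. Efficient algorithms for accurate hierarchical clustering of huge datasets: tackling the entire protein space. *Bioinformatics* 24, 2008.
- M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 1978.
- D. Müllner. Modern hierarchical, agglomerative clustering algorithms. arXiv:1109.2378, 2011.
- F. Murtagh. A survey of recent advances in hierarchical clustering algorithms. *The Computer Journal* 26, 1983.
- A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106, 1992.
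- E. Schubert and A. Zimek. ELKI: A large open-source library for data analysis. arXiv:1902.03616, 2019.
- R. Sibson. SLINK: An optimally efficient algorithm for the single-link cluster method. *The Computer Journal* 16, 1973.
- B. Sumengen, A. Rajagopalan, G. Citovsky, D. Simcha, O. Bachem, P. Mitra, S. Blasiak, M. Liang and S. Kumar. Scaling hierarchical agglomerative clustering to billion-sized datasets. arXiv:2105.11653, 2021.
- S. Yu, Y. Wang, Y. Gu, L. Dhulipala and J. Shun. ParChain: A framework for parallel hierarchical agglomerative clustering using nearest-neighbor chain. arXiv:2106.04727, 2021.

---

# Supplementary material

## Proof of Theorem 5

We use the lower bound for set disjointness (Kalyanasundaram and Schnitger, 1992; Razborov, 1992), in the form given by the minimax principle:

> There is a constant $c_0>0$ and, for each large $N$, a distribution $\mu_N$ on pairs $(z,v)$ of $N$-bit strings, with the following property. Every public-coin protocol that decides whether $z$ and $v$ share a $1$, with error at most $1/3$ under $\mu_N$, communicates at least $c_0N$ bits in the worst case.

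The union bound over memory states below follows Borodin and Cook (1982).

Take $\gamma\le1/13$, to be fixed later, and put
$$s=\Big\lfloor\frac{\gamma n}{\sqrt{M\log n}}\Big\rfloor\ge1,\qquad k=\Big\lfloor\frac n{13s}\Big\rfloor\ge\frac n{26s}.$$
Then
$$M\log n\le676\,\gamma^2k^2.\tag{2}$$

**The sequence.** First build clusters $A_1,\dots,A_k$, each of $s$ *initial* points. Also insert $k$ blocks of $10s$ *targets* each, which remain singletons. Write $\beta(y)$ for the block of a target $y$. Make the following choices independently.

- For each $a\in[k]$ and target $y$, choose a uniform *deadline* $\tau(a,y)\in[2s]$ and a uniform initial point $\rho(a,y)$ of $A_a$.
- For each $j\in[s]$, draw $(z^j,v^j)$ from $\mu_{k^2}$, with coordinates indexed by pairs $(a,\beta)\in[k]^2$.

Of the $s$ entries between $y$ and the initial points of $A_a$, all are $0$ except the *marked entry*
$$d(\rho(a,y),y)=\begin{cases}2\tau&\text{if }\tau=\tau(a,y)\le s\text{ and }z^{\tau}(a,\beta(y))=1,\\2s+2&\text{otherwise.}\end{cases}$$

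Rounds $j=1,\dots,s$ follow. In round $j$, the pair $(a,y)$ is *open* if $\tau(a,y)\ge j$ and $v^j(a,\beta(y))=1$. For each $a$ in turn, the round does the following.

1. Insert a point $x$ with $d(x,y)=0$ if $(a,y)$ is open and $d(x,y)=2j+1$ for every other target $y$. Merge $x$ into $A_a$.
2. Call Nearest$(A_a)$.
3. Insert a point $x'$ with $d(x',y)=2j+1-d(x,y)$ for every target $y$. Merge $x'$ into $A_a$.

All other dissimilarities between distinct points equal $2s+3\le n$. There are $13ks\le n$ points and $ks\le n$ queries. The list of operations is fixed, and only the dissimilarities are random.

**What the answers reveal.** Call $(a,y)$ a *match* in round $j$ if it is open and its marked entry is at most $2j$. Equivalently,
$$\tau(a,y)=j\quad\text{and}\quad z^j(a,\beta(y))=v^j(a,\beta(y))=1.$$
Consider the query for $A_a$ in round $j$.

- Under complete linkage, earlier rounds contribute at most $2j-1$. So $W(A_a,\{y\})\le2j$ exactly when $(a,y)$ is a match.
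- Under average linkage, earlier rounds contribute $\sum_{i=1}^{j-1}(2i+1)=j^2-1$ to the sum for every target. So $W(A_a,\{y\})\le(j^2-1+2j)/(s+2j-1)$ exactly when $(a,y)$ is a match.

Both thresholds are at most $2s$, while every other cluster $A_{a'}$ is at dissimilarity $2s+3$. Correct answers in round $j$ therefore reveal whether that round has a match.

If $z^j$ and $v^j$ are disjoint, there is no match. If they share a $1$ at $(a,\beta)$, there is a match unless no target of block $\beta$ has deadline $j$ for $a$. That event has probability $(1-1/(2s))^{10s}\le e^{-5}<0.01$.

**Few probes are useful.** Let $T$ be the expected total number of probes, over the random sequence and the structure's coins. Fix a round $j$ whose expected number of probes is at most $T/s$, and put $P=10T/s$. With probability at least $0.9$, round $j$ makes at most $P$ probes.

Call the first probe in round $j$ of a given marked entry a *hit* if that entry has deadline $j$.

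**Lemma 9.** *With probability at least $15/16$, the first $P$ probes of round $j$ contain at most $H=M+6P/s^2+4$ hits.*

*Proof.* Condition on the coins, on all $z^i$ and $v^i$, on the set of pairs with deadline less than $j$, and on $\tau$ and $\rho$ for those pairs. Call the other pairs *live*. The rows inserted in rounds $1,\dots,j$ are now fixed. The variables $\tau$ and $\rho$ of the live pairs are still independent and uniform, with $\tau$ ranging over the more than $s$ values $j,\dots,2s$.

Fix one of the $2^M$ memory states, and run round $j$ from that state for at most $P$ probes. For the analysis, *disclose* $\tau$ and $\rho$ of a live pair as soon as its marked entry is probed, or at least $s/2$ of its $s$ entries have been probed. Let $X$ count the disclosed pairs with deadline $j$. The number of hits is at most $X$.

Given the history, an undisclosed pair has a uniform deadline, and its mark is independently uniform among its unprobed entries. Let $q_\ell$ be the conditional probability that probe $\ell$ increases $X$. There are two cases.

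- The probe brings an undisclosed pair to at least $s/2$ probed entries. Then $q_\ell\le1/s$, and there are at most $2P/s$ such probes.
- Any other probe causes a disclosure with probability at most $2/s$, so $q_\ell\le2/s^2$.

Hence $\sum_\ell q_\ell\le4P/s^2$ on every run. If $X_\ell$ is the count after $\ell$ probes, then $2^{X_\ell}\exp(-q_1-\dots-q_\ell)$ is a supermartingale, because $1+q\le e^q$. It follows that
$$E[2^X]\le e^{4P/s^2}\le2^{6P/s^2}.$$
By Markov's inequality, $\Pr[X>H]\le2^{-M-4}$. A union bound over all $2^M$ states covers the state that actually occurs. ∎

**The protocol.** Alice holds $z^j$ and Bob holds $v^j$. All other random choices, including the structure's coins, are public.

Alice knows every dissimilarity among the points inserted before round $j$. She runs the structure up to that round and sends its $M$ bits. Bob then simulates round $j$. He knows every entry that can be probed except the marked entries with deadline $j$. On a hit he sends $(a,\beta)$ and Alice replies with $z^j(a,\beta)$, which costs $O(\log n)$ bits. He aborts if there are more than $P$ probes or more than $H$ hits. Otherwise he reports an intersection exactly when the answers show a match.

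The protocol errs only if the structure errs, a match is missing, or Bob aborts. The total probability is at most $0.1+0.01+0.1+1/16<1/3$. Therefore, for an absolute constant $C$,
$$c_0k^2\le C\,(M+T/s^3)\log n.$$
Choose $\gamma$ so that $676C\gamma^2\le c_0/2$. By (2),
$$T\ge\frac{c_0k^2s^3}{2C\log n}=\Omega\!\left(\frac{n^2s}{\log n}\right)=\Omega\!\left(\frac{n^3}{\sqrt M\,\log^{3/2}n}\right).$$
Some sequence in the support has expected cost at least $T$. ∎

## Proof of Theorem 8

Break ties between dissimilarities by the indices of their endpoints, so that distinct unordered pairs have distinct values. A complete-linkage run for the refined order is also a run for the original order. We store a value as its pair of endpoints and put $D(\emptyset,Y)=-\infty$.

We keep Algorithm 1, the size classes and the epochs. The key is now simply $\kappa_i(Y,x)=\max(x,h_i(Y))$. Ties between tentative keys are broken arbitrarily.

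All points are inserted before the first merge, so each small cluster is a union of clusters that were small at any given earlier time. The querying cluster only grows. Hence $r_1\le r_2\le\cdots$ within an epoch.

**Phases.** Each phase has a *window* $[t,\theta)$. Here $t$ is the latest answer in the epoch when the phase starts, or $-\infty$ if there is none. At the start of the phase we empty the table and evaluate every small cluster. We let $\theta$ be the $(\lceil m\rceil+1)$-th smallest of the values $g(Y)$ that are at least $t$, or $+\infty$ if there are too few.

At most $\lceil m\rceil$ small clusters then have $g(Y)$ in the window. This remains true throughout the phase, since $g(Y\cup Y')=\max(g(Y),g(Y'))$.

**Guesses.** Call $Y$ *exposed* if $h_i(Y)<r_i$ for some logged query $i$ of the current phase at which $Y$ existed. Since $\max(g(Y),h_i(Y))\ge r_i$, an exposed cluster satisfies $g(Y)\ge r_i\ge t$. Put $p(Y)=\theta$ if $Y$ is exposed, and $p(Y)=-\infty$ otherwise.

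Steps 1–3 use these guesses and are otherwise unchanged. The last two steps become:

4. Delete the table entries of clusters that no longer exist. Evaluate every newly exposed $Y$, and add it to the table if $g(Y)<\theta$.
5. If $r_i\ge\theta$, start a new phase.

Every guess starts at $-\infty$, both in a new phase and for a new cluster, and it is checked in step 4 when it changes. So Lemma 4 holds with the same proof. Every cluster in the table has $g(Y)$ in the window, so the table has at most $\lceil m\rceil\le2m$ entries. The space is therefore $O(S)$.

**Evaluations.** Suppose step 2 of query $i$ evaluates a cluster $Y$ other than the winner. Then $\max(p(Y),h_i(Y))\le r_i$. Distinctness of the values gives $h_i(Y)<r_i$. If $Y$ was not exposed, it becomes exposed now. If it was already exposed, then $\theta\le r_i$, and this query ends the phase.

Apart from evaluations as the winner, $Y$ is thus evaluated at most four times per phase: once at the start, twice when it becomes exposed, and once in the last query.

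**Number of phases.** A phase ended by step 5 has finite $\theta$, so $\lceil m\rceil$ clusters had $g(Y)$ in its window when it began. The next window starts at $r_i\ge\theta$, so the windows of an epoch are disjoint. Each of the fewer than $2n$ clusters has a single value $g(Y)$ during the epoch. Hence the epoch has at most $1+2n/m\le3L^2/|K|$ phases.

**Running time.** These are the two bounds of Theorem 6 with $b$ replaced by a constant. The proof of Theorem 7 therefore bounds the cost of all evaluations by $O(n^2L)$. A replay now needs one comparison per cluster and log entry in place of a binary search, so it takes $O(nL)$ time. We sort once per query and once per phase. Each phase starts with an epoch or after a query, so there are $O(n)$ sorts.

The total time is $O(n^2L+n^2\log n)$, and $L\le n/\sqrt S$. ∎
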